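# Sequential Detection of Three-Dimensional Signals at All Bandwidths under a Variance Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract:** Prause and Steland (2017) proved a functional limit theorem for a sequential detector of changes in space-time signals. In their theorem the bandwidth is fixed, and the noise is assumed to obey an invariance principle. We consider stationary noise that satisfies Devroye's variance inequality, which involves two moments and no rate of dependence. For such noise, the finite-dimensional central limit theorem is necessary and sufficient for their limit theorem. It also yields convergence jointly over all bandwidths and all convex detection windows. An example shows that the invariance principle alone does not give convergence over all bandwidths. For general families of kernels we determine the exact entropy condition: the bracketing entropy itself, rather than its square root, has to be integrable. Local alternatives are covered as well.

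## 1 Introduction

A signal that is reconstructed from noisy samples can be monitored at the same time, by comparing the current reconstruction with a reference signal. Pawlak and Steland (2013) developed this approach for univariate signals. Prause and Steland (2017) carried it over to sequences of images, observed according to the model
$$y_i=f(i_1\tau_1,i_2\tau_2,i_3\tau_3)+\varepsilon_i,\qquad i\in I_n:=\prod_{j=1}^3\{1,\dots,n_j\}.$$
Here $i_1$ is the time, $(i_2,i_3)$ is the pixel, and $\{\varepsilon_i\}$ is a centred random field. We put $N=n_1n_2n_3$. Limits are taken as $\min_j n_j\to\infty$, with $n_j\tau_j\to\bar\tau_j\in(0,\infty)$.

Their main result, Theorem 3.1 of that paper, states that the detection process converges to a Gaussian process if the partial sums of the noise converge in $D[0,1]^3$ to a Brownian motion. The proof uses integration by parts, which leaves two limitations. Firstly, tightness of the partial sums has to be supplied from elsewhere. Secondly, the kernels must have uniformly bounded Hardy–Krause variation. This excludes a search over all bandwidths, as well as windows such as discs.

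We remove both limitations for every stationary field whose Lipschitz functions obey the variance bound familiar from independent variables. The main new step is to show that, under stationarity, this bound improves itself: a maximum of functions that each depend only slightly on the data has a small variance, even if together they depend on all of the data (Lemma A.3). This takes the place of truncation and of higher moments.

The variance bound is not implied by the invariance principle, so the theorem of Prause and Steland also covers noise that is not treated here. Some change of hypothesis is unavoidable, since our conclusion is false under theirs (Theorem 3.2).

Section 2 defines the detector, and Section 3 gives its limit distributions. Section 4 treats general kernels and convex windows. The proofs are in the appendix.

## 2 The detection algorithm

Let $f_0$ be the reference signal and let $H_0:f=f_0$ be the null hypothesis. Write $\operatorname{sinc}y=\sin(y)/y$ and $\mathcal X=\prod_j[0,\bar\tau_j]$. For a bandwidth vector $\Omega\in(0,\infty)^3$, the process of Prause and Steland is
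$$\mathcal F_n(s,x;\Omega)=\sqrt{\tau_1\tau_2\tau_3}\sum_{i\in I_n,\ i_1\le n_1s}\big[y_i-f_0(i_1\tau_1,i_2\tau_2,i_3\tau_3)\big]\prod_{j=1}^3\frac{\Omega_j}{\pi}\operatorname{sinc}\big(\Omega_j(x_j-i_j\tau_j)\big).$$
They consider it for one fixed $\Omega$, for $x\in\mathcal X$, and for $s\in[s_0,1]$ with $s_0\in(0,1)$.

The extent of a future change is usually unknown, and so is the bandwidth that suits it. We therefore make $\Omega$ an argument of the process and scale the kernel to have height one:
$$\mathcal F_n^\circ(\theta)=\frac{\pi^3}{\Omega_1\Omega_2\Omega_3}\,\mathcal F_n(s,x;\Omega),\qquad \theta=(s,x,\Omega)\in\Theta:=[0,1]\times\mathbb R^3\times(0,\infty)^3 .$$
The corresponding maximum norm detector with control limit $c_A$ is
$$\mathcal A_n=\min\Big\{\lfloor n_1s_0\rfloor\le k\le n_1:\ \sup_{\Omega}\ \sup_{x\in\mathcal X,\ x_1\le\bar\tau_1k/n_1}|\mathcal F_n^\circ(k/n_1,x,\Omega)|>c_A\Big\},$$
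where $\min\emptyset=\infty$. A control limit for $\mathcal A_n$ remains valid for any data-driven choice of the bandwidth, even one that is revised during monitoring.

## 3 Process limit distributions

### 3.1 Preliminaries

We identify an array $g\in\mathbb R^{I_n}$ with the step function $v\mapsto g(\lceil n_1v_1\rceil,\lceil n_2v_2\rceil,\lceil n_3v_3\rceil)$ on $(0,1]^3$. The norm of $L^2[0,1]^3$ is $\|\cdot\|$, so that $\|g\|^2=N^{-1}\sum_i g(i)^2$ for arrays. With $B$ the Brownian motion on $[0,1]^3$, put
$$W_n(g)=N^{-1/2}\sum_{i\in I_n}g(i)\varepsilon_i,\qquad W(g)=\int g\,dB,\qquad Z_n(v)=N^{-1/2}\sum_{i\in I_n:\ i_j\le n_jv_j\ \forall j}\varepsilon_i .$$
The hypothesis of Prause and Steland is the following.

**Assumption 1:** The field $\{\varepsilon_i\}$ is centred and weakly stationary, and $Z_n\Rightarrow\sigma B$ in $D[0,1]^3$ for some $\sigma>0$.

For a finite set $I\subset\mathbb Z^3$ and $a\in[0,\infty)^I$, call $h:\mathbb R^I\to\mathbb R$ *$a$-Lipschitz* if $|h(z)-h(z')|\le\sum_i a_i|z_i-z_i'|$ for all $z,z'$. Our hypothesis reads as follows.

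**Assumption 2:** The field $\{\varepsilon_i\}$ is centred, square integrable and strictly stationary. There is $\kappa<\infty$ such that, for all finite $I$, all $a$ and all $a$-Lipschitz $h$,
$$\operatorname{Var}h(\varepsilon_i:i\in I)\le\kappa^2\sum_{i\in I}a_i^2. \tag{3.1}$$

Inequality (3.1) is named after Devroye (1991). Chazottes, Collet and Schmitt (2005) used it as a dependence condition for time series.

**Lemma 3.1.** *A centred, square integrable, strictly stationary field satisfies Assumption 2 in each of the following cases.*

(i) *It is associated and $\sum_k\operatorname{Cov}(\varepsilon_0,\varepsilon_k)<\infty$.*

(ii) *It has the form $\varepsilon_i=G(\xi_{i-k}:k\in\mathbb Z^3)$ with i.i.d. $\xi_k$, and $\sum_k\delta_k<\infty$. Here $\delta_k$ is the $L^2$ norm of the change in $\varepsilon_k$ when $\xi_0$ is replaced by an independent copy.*

(iii) *Its finite-dimensional laws satisfy Poincaré inequalities with a common constant.*

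(iv) *It has the form $\varepsilon_i=G(\xi_{i+k}:k\in J)$, where $J$ is finite, $G$ is Lipschitz and $\{\xi_i\}$ satisfies Assumption 2.*

Invariance principles over rectangles have been proved for many particular classes. Examples are Bulinski and Keane (1996) for associated fields under additional moment and decay conditions, and Volný and Wang (2014) and Cuny, Dedecker and Merlevède (2025) under projective conditions. Bonnerjee and Karmakar (2026) obtain strong approximations from more than two moments.

For more general index sets, two moments are known to suffice for independent variables; see Alexander and Pyke (1986) and, for empirical processes, Ossiander (1987). Under dependence, the closest results are those of El Machkouri, Volný and Wu (2013) and of Kirch, Klein and Meyer (2023). The former treat fields as in (ii), and need moments of an order that grows with the complexity of the class of sets. The latter treat translates of finitely many windows for $M$-dependent fields, and need more than six moments in dimension three.

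### 3.2 Asymptotics under the Null Hypothesis

For $\theta=(s,x,\Omega)\in\Theta$ define
$$k_\theta(v)=\mathbf 1\{v_1\le s\}\prod_j\operatorname{sinc}\big(\Omega_j(x_j-\bar\tau_jv_j)\big),\qquad k_{n,\theta}(i)=\mathbf 1\{i_1\le n_1s\}\prod_j\operatorname{sinc}\big(\Omega_j(x_j-i_j\tau_j)\big).$$
Under $H_0$ we have $\mathcal F_n^\circ(\theta)=\sqrt{N\tau_1\tau_2\tau_3}\,W_n(k_{n,\theta})$. Put
$$\mathcal F^\circ(\theta)=\sigma\sqrt{\bar\tau_1\bar\tau_2\bar\tau_3}\,W(k_\theta).$$
Weak convergence in $\ell^\infty$ is understood as in van der Vaart and Wellner (1996), and it includes the existence of a tight version of the limit.

**Theorem 3.1.** *Suppose that Assumption 2 and $H_0$ hold, and let $\sigma>0$. The following statements are equivalent.*

(a) *The finite-dimensional distributions of $Z_n$ converge to those of $\sigma B$.*

(b) *Assumption 1 holds with this $\sigma$.*

(c) *For some $\Omega$, the finite-dimensional distributions of $\{\mathcal F_n^\circ(1,x,\Omega):x\in\mathcal X\}$ converge to those of $\{\mathcal F^\circ(1,x,\Omega):x\in\mathcal X\}$.*

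(d) *$\mathcal F_n^\circ\Rightarrow\mathcal F^\circ$ in $\ell^\infty(\Theta)$.*

*Whether or not they hold, $\mathbb E\sup_\Theta|\mathcal F_n^\circ|^2\le c\,\kappa^2N\tau_1\tau_2\tau_3$ for all $n$, with an absolute constant $c$.*

The conclusion of Prause and Steland follows from (d) and implies (c), so it is equivalent to (a) as well.

In cases (i) and (ii) of Lemma 3.1, statement (a) is known to hold with $\sigma^2=\sum_k\operatorname{Cov}(\varepsilon_0,\varepsilon_k)$. For (i) see Newman (1980) and Bulinski and Shashkin (2007, Chapter 3); sums over disjoint boxes have covariance $o(N)$ and are therefore asymptotically independent. For (ii) see Volný and Wang (2014). In these cases (d) holds whenever $\sigma>0$.

**Remark 3.1.** The divisor $\Omega_1\Omega_2\Omega_3$ cannot be replaced by one of smaller order. For $\Omega_j=\pi/\tau_j$, $x_j=i_j\tau_j$ and $s=1$ we have $\mathcal F_n^\circ=\sqrt{\tau_1\tau_2\tau_3}\,\varepsilon_i$. For i.i.d. noise with finite variance, $N^{-1/2}\max_i|\varepsilon_i|$ may tend to zero arbitrarily slowly along a subsequence.

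Statement (d) cannot be deduced from the invariance principle.

**Theorem 3.2.** *There is a field of uncorrelated variables with unit variance that satisfies Assumption 1 with $\sigma=1$, and for which, under $H_0$, $\sup_\Theta|\mathcal F_n^\circ|\to\infty$ in probability along a sequence of sample sizes.*

Control limits for the detector are obtained from the next lemma.

**Lemma 3.2.** *Suppose that Assumption 2, statement (a) and $H_0$ hold. Let $X$ be the supremum of $|\mathcal F^\circ(s,x,\Omega)|$ over all $\Omega$, all $s\in[s_0,1]$ and all $x\in\mathcal X$ with $x_1\le s\bar\tau_1$. If $P(X=c_A)=0$, then $P(\mathcal A_n\le n_1)\to P(X>c_A)$.*

### 3.3 Asymptotics under the Alternative

We now let the signal approach $f_0$ at the rate $N^{-1/2}$. The disturbance need not be continuous or of bounded variation.

**Theorem 3.3.** *Suppose that Assumption 2 and statement (a) hold. Let $f=f_0+N^{-1/2}\Delta$, where $\Delta:\mathbb R^3\to\mathbb R$ is bounded and almost everywhere continuous. Then, in $\ell^\infty(\Theta)$,*
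$$\mathcal F_n^\circ(\theta)\Rightarrow\mathcal F^\circ(\theta)+\sqrt{\bar\tau_1\bar\tau_2\bar\tau_3}\int_{[0,1]^3}k_\theta(v)\,\Delta(\bar\tau_1v_1,\bar\tau_2v_2,\bar\tau_3v_3)\,dv .$$

## 4 Extensions: General kernels and convex windows

### 4.1 General Kernels and Weighting Functions

For a bounded class $\mathcal G$ of arrays, define its *oscillation* and its *width* by
$$\omega_{\mathcal G}(i)=\sup_{g,g'\in\mathcal G}|g(i)-g'(i)|,\qquad d(\mathcal G)=\|\omega_{\mathcal G}\|.$$
The bracketing number $N_{[\,]}(u,\mathcal G)$ is the least number of classes of width at most $u$ that cover $\mathcal G$.

A *kernel family* consists of measurable functions $g_\vartheta:[0,1]^3\to[-1,1]$ and arrays $g_{n,\vartheta}\in[-1,1]^{I_n}$, indexed by $\vartheta\in T$, such that
$$\sup_{\vartheta\in T}\|g_{n,\vartheta}-g_\vartheta\|\to0.$$
We write $\mathcal G_n=\{g_{n,\vartheta}:\vartheta\in T\}$. The family has *entropy at most $H$* if $\log_2N_{[\,]}(u,\mathcal G_n)\le H(u)$ for all $n$ and all $u\in(0,1]$.

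**Theorem 4.1.** *Let $H:(0,1]\to[0,\infty)$ be nonincreasing.*

(i) *Let $\int_0^1H(u)\,du<\infty$. If Assumption 2 and statement (a) hold, then every kernel family with entropy at most $H$ satisfies*
$$W_n\big(\mathbf 1\{i_1\le n_1s\}\,g_{n,\vartheta}\big)\Rightarrow\sigma W\big(\mathbf 1\{v_1\le s\}\,g_\vartheta\big)\quad\text{in }\ell^\infty([0,1]\times T).$$

(ii) *Let $\int_0^1H(u)\,du=\infty$. Then there are a field satisfying Assumptions 1 and 2 and a kernel family with entropy at most $H$ such that $\sup_{\vartheta}W_n(g_{n,\vartheta})\to\infty$ in probability along a sequence of sample sizes.*

In particular, the condition $\int_0^1\sqrt{H}<\infty$ from the independent case is not sufficient under Assumption 2.

**Remark 4.1.** Prause and Steland have to smooth their windows, see their Remark 4.1. Theorem 4.1 admits the products of $k_{n,\theta}$ with the sampled indicators of all ellipses, or of all convex polygons with a bounded number of sides.

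Indeed, Braverman et al. (2019, Theorem 2.6) show that, for a finite $U\subset\mathbb R^p$, there are $(p/\eta)^{O(p)}$ subsets of $U$ such that the trace of any halfspace lies in one of them and misses at most $\eta|U|$ of its points. Applying this also to complements gives brackets. Ellipses become halfspaces after lifting to $\mathbb R^5$. Together with Lemma A.6 and (A.1) below, this gives entropy $O(\log(e/u))$. The sampled indicators converge uniformly in $L^2$, because a convex curve meets $O(n_2+n_3)$ pixels.

### 4.2 The Case of an Unknown Convex Shape

Let $\mathcal C$ be the class of all compact convex subsets of the unit square. For $C\in\mathcal C$, let $w_{n,C}(i)$ be the fraction of the pixel $\prod_{j=2,3}((i_j-1)/n_j,i_j/n_j]$ that is covered by $C$. The $L^2$ entropy of $\mathcal C$ is of order $1/u$, so Theorem 4.1 just fails to apply. The geometry of convex sets makes up for this.

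**Theorem 4.2.** *If Assumption 2 and statement (a) hold, then*
$$W_n(k_{n,\theta}\,w_{n,C})\Rightarrow\sigma W\big(k_\theta\,\mathbf 1\{(v_2,v_3)\in C\}\big)\quad\text{in }\ell^\infty(\Theta\times\mathcal C).$$

Thus one control limit serves for all times, locations, bandwidths and convex shapes.

## A Proofs

### A.1 Preliminaries

Assumption 2 is in force in this subsection. The letter $c$ denotes positive constants that may change from line to line. For a nonempty bounded class $\mathcal H$ of arrays put
$$M(\mathcal H)=\sup_{g\in\mathcal H}W_n(g),\qquad \Phi(\mathcal H)=\max\{\mathbb EM(\mathcal H),\ \mathbb EM(-\mathcal H)\}.$$
The functional $\Phi$ is monotone, positively homogeneous, and subadditive under addition of classes. It is translation invariant, since $\mathbb EW_n(g)=0$. For classes with entries in $[-1,1]$, the class of pointwise products satisfies
$$N_{[\,]}(u+u',\mathcal G\mathcal G')\le N_{[\,]}(u,\mathcal G)\,N_{[\,]}(u',\mathcal G').\tag{A.1}$$

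The first lemma rests on the identity $\max(y,z)=(y+z+|y-z|)/2$. Dekking and Host (1991) used it in the opposite direction, to deduce concentration of maxima from bounds on their means.

**Lemma A.1.** *Let $Y_1,\dots,Y_m$ be square integrable, with $\operatorname{Var}\max_{b\in J}Y_b\le\nu^2$ for all nonempty $J$. Then $\mathbb E\max_bY_b\le\max_b\mathbb EY_b+2\nu\log_2m$.*

*Proof.* If $U$ and $V$ have variances at most $\nu^2$, then
$$\mathbb E\max(U,V)\le\max(\mathbb EU,\mathbb EV)+\tfrac12\mathbb E|(U-\mathbb EU)-(V-\mathbb EV)|\le\max(\mathbb EU,\mathbb EV)+\nu.$$
Halve the index set repeatedly. Singletons are reached after $\lceil\log_2m\rceil\le2\log_2m$ rounds. ∎

**Lemma A.2.** *If $\mathcal H=\mathcal H_1\cup\dots\cup\mathcal H_m$, then*
$$\Phi(\mathcal H)\le\max_b\Phi(\mathcal H_b)+2\kappa\,d(\mathcal H)\log_2m.\tag{A.2}$$
*If $\log_2N_{[\,]}(\cdot,\mathcal G)\le H$ with $H$ nonincreasing, then every $\mathcal H\subset\mathcal G$ with $d(\mathcal H)\le u\le2$ satisfies*
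$$\Phi(\mathcal H)\le8\kappa\int_0^{u/2}H(t)\,dt.\tag{A.3}$$

*Proof.* Fix $g_0\in\mathcal H$. For every $\mathcal H'\subset\mathcal H$, the variables $M(\pm(\mathcal H'-g_0))$ are $N^{-1/2}\omega_{\mathcal H}$-Lipschitz functions of the noise. Their variances are thus at most $\kappa^2d(\mathcal H)^2$, and Lemma A.1 gives (A.2).

Let $\phi(u)$ be the supremum of $\Phi$ over the subclasses of $\mathcal G$ of width at most $u$. By (A.2),
$$\phi(u)\le\phi(u/2)+2\kappa uH(u/2)\le\phi(u/2)+8\kappa\int_{u/4}^{u/2}H(t)\,dt.$$
Moreover $\phi(u)\le\sqrt N\,u\,\mathbb E|\varepsilon_0|$, which tends to zero with $u$ for fixed $n$. Iteration gives (A.3). ∎

Lemma A.2 bounds suprema, but it does not give equicontinuity. The class of all small increments has width of order one, although each of its members has a small norm. The next lemma closes this gap.

**Lemma A.3.** *Let $u_n^2\log(2m_n)\to0$. For each $n$ and each $b\le m_n$, let $\omega_b\in[0,1]^{I_n}$ satisfy $\|\omega_b\|\le u_n$, and let $Y_b$ be an $N^{-1/2}\omega_b$-Lipschitz function of $(\varepsilon_i:i\in I_n)$. Then $\operatorname{Var}\max_bY_b\to0$.*

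*Proof.* Put $Y=\max_bY_b$. The idea is to insert $Y$ into a Lipschitz function whose variance is already almost maximal.

Let $K^2\le\kappa^2$ be the supremum of $|I_r|^{-1}\operatorname{Var}h(\varepsilon_i:i\in I_r)$ over all $r\in\mathbb N^3$ and all $(1,\dots,1)$-Lipschitz $h$. Given $\eta>0$, fix $r$ and $h$ for which this ratio exceeds $K^2-\eta$. After truncating $h$ at a high level and subtracting a constant, we may assume that $h$ is bounded and has mean zero.

Choose disjoint translates $R_1,\dots,R_L$ of $I_r$ inside $I_n$, with $L=\prod_j\lfloor n_j/r_j\rfloor$. Then $L|I_r|/N\to1$. Let $h_l$ be $h$ evaluated at the noise on $R_l$, and let $\bar\omega_{bl}=\max_{i\in R_l}\omega_b(i)$. With independent symmetric signs $e=(e_l)$, independent of the noise, define
$$G=N^{-1/2}\sum_le_lh_l,\qquad G_b=N^{-1/2}\sum_le_l\bar\omega_{bl}h_l,\qquad S=\max_b\,(Y_b+G-G_b).$$

Fix the signs. In a coordinate $i\in R_l$, the function $Y_b+G-G_b$ has Lipschitz constant at most
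$$N^{-1/2}\big(\omega_b(i)+1-\bar\omega_{bl}\big)\le N^{-1/2}.$$
The bound $N^{-1/2}$ also holds in the remaining coordinates, and it passes to the maximum. The definition of $K$ gives
$$\operatorname{Var}(S\mid e)\le K^2.\tag{A.4}$$

Next, $|S-G-Y|\le\max_b|G_b|$ and $\sum_l\bar\omega_{bl}^2\le Nu_n^2$. By Hoeffding's inequality, each $G_b$ is, given the noise, sub-Gaussian with variance factor $u_n^2\sup|h|^2$. Hence
$$\mathbb E(S-G-Y)^2\le c\,\sup|h|^2\,u_n^2\log(2m_n)\to0.\tag{A.5}$$
The map $U\mapsto(\mathbb E\operatorname{Var}(U\mid e))^{1/2}$ is a seminorm dominated by the $L^2$ norm. Thus (A.4) and (A.5) imply $\mathbb E\operatorname{Var}(G+Y\mid e)\le K^2+o(1)$.

On the other hand, averaging over the signs removes all covariances. By stationarity,
$$\mathbb E\operatorname{Var}(G+Y\mid e)=N^{-1}\sum_l\operatorname{Var}h_l+\operatorname{Var}Y\ge K^2-\eta-o(1)+\operatorname{Var}Y.$$
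Therefore $\limsup\operatorname{Var}Y\le\eta$, and $\eta$ was arbitrary. ∎

**Lemma A.4.** *Under $H_0$, each of the statements (a) and (c) is equivalent to the following one: whenever arrays $g_n$ converge in $L^2$ to a function $g$, we have $W_n(g_n)\Rightarrow\sigma W(g)$.*

*Proof.* Call $g\in L^2$ good if $W_n(g_n)\Rightarrow\sigma W(g)$ for some sequence of arrays $g_n\to g$. By (3.1), $\mathbb EW_n(g')^2\le\kappa^2\|g'\|^2$ for every array $g'$. So the convergence then holds for every such sequence, in particular for the cell averages of $g$. The same bound shows that the good functions form a closed set.

By the Cramér–Wold device, (a) says that all linear combinations of indicators of boxes $[0,v]$ are good. Likewise, (c) says that all linear combinations of the functions $k_{(1,x,\Omega)}$, $x\in\mathcal X$, are good. It remains to see that both spaces are dense, which is clear for the first.

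Let $g$ be orthogonal to the second. Rescale $g$ to $\mathcal X$ and extend it by zero. Its convolution with the sinc kernel is real analytic and vanishes on $\mathcal X$, hence everywhere. Its Fourier transform therefore vanishes on $\prod_j(-\Omega_j,\Omega_j)$. This transform is entire, so $g=0$. ∎

**Lemma A.5.** *Let (a) hold, and consider a kernel family with the following properties.*

(E1) *$u^2\sup_n\log N_{[\,]}(u,\mathcal G_n)\to0$ as $u\to0$.*

(E2) *For each $\eta>0$ there is $m$ such that every $\mathcal G_n$ is a union of at most $m$ classes $\mathcal H$ with $\Phi(\mathcal H)\le\eta$.*

*Then $W_n(g_{n,\vartheta})\Rightarrow\sigma W(g_\vartheta)$ in $\ell^\infty(T)$, with asymptotic equicontinuity for $\rho(\vartheta,\vartheta')=\|g_\vartheta-g_{\vartheta'}\|$. Both properties hold if the entropy is at most a nonincreasing integrable function $H$.*

*Proof.* The finite-dimensional distributions converge by Lemma A.4, and $(T,\rho)$ is totally bounded by (E1). By Theorems 1.5.4 and 1.5.7 of van der Vaart and Wellner (1996), it remains to prove asymptotic equicontinuity. For this it suffices to show that $\mathbb EM(\mathcal D_n)\to0$ for every sequence $\rho_n\downarrow0$, where $\mathcal D_n$ is the symmetric class
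$$\mathcal D_n=\{(g_{n,\vartheta}-g_{n,\vartheta'})/2:\ \rho(\vartheta,\vartheta')\le\rho_n\}.$$

Choose positive $u_n\to0$ with $\|g\|\le u_n$ on $\mathcal D_n$. Partition $\mathcal D_n$ into at most $N_{[\,]}(u_n,\mathcal G_n)^2$ classes $\mathcal P_b$ of width at most $u_n$. Their envelopes $\omega_b=\sup_{g\in\mathcal P_b}|g|$ have entries in $[0,1]$ and norms at most $2u_n$.

For any $\mathcal H\subset\mathcal D_n$, the variable $M(\mathcal H)$ is the maximum of the variables $M(\mathcal H\cap\mathcal P_b)$ over the nonempty intersections. These are $N^{-1/2}\omega_b$-Lipschitz. By (E1), Lemma A.3 applies to every sequence of such subclasses, so
$$\nu_n^2:=\sup_{\mathcal H\subset\mathcal D_n}\operatorname{Var}M(\mathcal H)\to0.$$
By (E2), $\mathcal D_n$ is a union of at most $m^2$ subclasses with $\Phi\le\eta$. Lemma A.1 yields $\mathbb EM(\mathcal D_n)\le\eta+4\nu_n\log_2m$, which proves the convergence.

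If $H$ is integrable, then (E1) follows from $u^2H(u)\le u\int_0^uH$, and (E2) follows from (A.3). ∎

**Lemma A.6.** *The pairs $(k_\theta,k_{n,\theta})$, $\theta\in\Theta$, form a kernel family with entropy at most $c\log(e/u)$, where $c$ is absolute. The same is true for the indicators of the boxes $[0,v]$ and their sampled versions.*

*Proof.* By (A.1) it suffices to treat the one-dimensional factors, and we drop the index $j$.

For the indicators of $\{1,\dots,k\}$, $0\le k\le n$, group the values of $k$ according to $\lfloor k/(nu^2)\rfloor$. This gives at most $u^{-2}+1$ classes of width at most $u$. The $L^2$ discretisation error is at most $n^{-1/2}$.

The other factors have the form $i\mapsto\operatorname{sinc}(a-bi/n)$ with $a\in\mathbb R$ and $b>0$. Recall that sinc is 1-Lipschitz and that $|\operatorname{sinc}y|\le\min(1,1/|y|)$. Put $\ell=u^2/64$ and $b_0=8/(u\ell)$.

* If $b\le b_0$ and $|a|\le b_0+4/u$, divide the parameters into squares of side $u/2$.
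* If $b\le b_0$ and $|a|>b_0+4/u$, all entries have modulus at most $u/4$, and one class suffices.
* If $b>b_0$, entries of modulus above $u/4$ occur only for $i/n$ in an interval of length less than $\ell$. For $n\le1/\ell$ there is at most one such entry. We then fix its position, and its value up to $u/2$. For $n>1/\ell$ we fix an interval $[p\ell,(p+2)\ell]$, with an integer $0\le p\le1/\ell$, that contains all these points. It contains at most $3\ell n$ grid points, so the squared width is at most $u^2/4+12\ell\le u^2$.

Altogether we obtain classes of width at most $u$, and their number is bounded by a polynomial in $1/u$.

Finally, $|\tau\lceil nv\rceil-\bar\tau v|\le\gamma:=\tau+|n\tau-\bar\tau|$, and $\gamma\to0$. For $\Omega\le\gamma^{-1/2}$, the sampled and the limiting sinc factors differ by at most $\gamma^{1/2}$. For $\Omega>\gamma^{-1/2}$ and $\gamma\le1$, both have modulus at most $\gamma^{1/4}$ outside $\{v:|x-\bar\tau v|\le2\gamma^{1/4}\}$. Their $L^2$ distance thus tends to zero uniformly in $(x,\Omega)$. ∎

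In the last lemma, $|D|$ denotes the area of $D$.

**Lemma A.7.** *There is an absolute constant $c$ such that, for every integer $k\ge2$, the class $\mathcal C$ splits into at most $2^{ck\log k}$ families with the following property. For each family there are compact convex sets $P,D_1,\dots,D_J$, possibly empty and pairwise disjoint up to null sets, such that all members $C$ satisfy $P\subset C\subset P\cup\bigcup_jD_j$, and*
$$\sum_j|D_j|\le ck^{-2},\qquad\sum_j|D_j|^{1/2}\le ck^{-1/2}.$$

*Proof.* The empty set forms a family of its own. Any other $C\in\mathcal C$ is within Hausdorff distance $O(k^{-2})$ of the convex hull of $k$ of its points. To see this, cut its boundary into arcs whose length and turning angle are $O(1/k)$; cf. Dudley (1974). Round these points to the grid $k^{-2}\mathbb Z^2$. This gives one of at most $(k^2+1)^{2k}$ polygons $\Pi$, at distance at most $\gamma=ck^{-2}$ from $C$. We classify $C$ by $\Pi$.

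The polygon $Q=\Pi+[-\gamma,\gamma]^2$ contains $C$. It has bounded perimeter and $J\le k+4$ sides. Move each of its defining half-planes inwards by $3\gamma$, and let $P$ be their intersection. If $O$ is the centred disc of radius $3\gamma$, then $P+O\subset Q\subset C+O$. Comparing support functions gives $P\subset C$.

Let $D_j$ be the closure of the set of points of $Q$ that lie in the first $j-1$ moved half-planes but not in the $j$th. These sets are convex and partition $Q\setminus P$ up to null sets. The set $Q\setminus P$ is covered by rectangles of height $3\gamma$ erected on the sides of $Q$. This gives the first bound, and the second follows from the Cauchy–Schwarz inequality. ∎

### A.2 Proofs

**Proof of Lemma 3.1.** Let $h$ be $a$-Lipschitz.

For (i) we use the domination argument of Newman (1980). With $L=\sum_ia_i\varepsilon_i$, both $L+h$ and $L-h$ are coordinatewise nondecreasing. Their covariance is therefore nonnegative, and so
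$$\operatorname{Var}h\le\operatorname{Var}L\le\sum_k\operatorname{Cov}(\varepsilon_0,\varepsilon_k)\sum_ia_i^2.$$
For (ii), the inequalities of Efron–Stein and Young give
$$\operatorname{Var}h\le\tfrac12\sum_k\Big(\sum_ia_i\delta_{i-k}\Big)^2\le\tfrac12\Big(\sum_k\delta_k\Big)^2\sum_ia_i^2.$$
Case (iii) follows from $|\nabla h|^2\le\sum_ia_i^2$. In case (iv), the Lipschitz constants of $h$ as a function of $\{\xi_i\}$ are bounded by the convolution of $a$ with a fixed finitely supported sequence, and Young's inequality applies again. ∎

**Proof of Theorem 3.1.** Lemma A.4 shows that (a) and (c) are equivalent. By Lemmas A.5 and A.6, (a) implies (d). It also implies $Z_n\Rightarrow\sigma B$ for the uniform norm, and hence (b). The implications from (b) to (a) and from (d) to (c) are immediate.

The class $\mathcal K_n=\{k_{n,\theta}:\theta\in\Theta\}$ contains zero. By (A.3) and Lemma A.6,
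$$\mathbb E\sup_{\mathcal K_n}|W_n|\le2\Phi(\mathcal K_n)\le c\kappa.$$
By (3.1), this supremum has variance at most $\kappa^2$. The moment bound follows. ∎

**Proof of Theorem 3.2.** We combine the unbounded variation of the kernels with the Hilbert matrix. The latter is the classical device for showing that the logarithm in the Rademacher–Menshov inequality is needed.

The variation of $v\mapsto\operatorname{sinc}(b(v-1/2))$ on $[1/2,1]$ tends to infinity with $b$. Hence, for each $\ell\ge1$, there are such a function $w_\ell$ and a smooth function $u_\ell$ with compact support in $(1/2,1)$ such that $|u_\ell|\le1$ and $\int w_\ell u_\ell'\ge2\ell^2$.

Choose a multiple of four $m=m_\ell\ge\max(16,2m_{\ell-1})$, where $m_0=0$, and put $\beta(p)=m[u_\ell(p/m)-u_\ell((p-1)/m)]$. We take $m$ so large that
$$\sum_p\beta(p)w_\ell(p/m)\ge m\ell^2,\qquad \pi\sup|u_\ell'|\le\log m.$$
Let $J_\ell$ be uniform on the integers in $(3m/4,m]$, and let $e_\ell$ be a symmetric sign, all independent. Define
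$$\zeta^\ell_i=\frac{e_\ell}{\ell\sqrt m\log m}\cdot\frac{\beta(i_2)}{J_\ell-i_1}\qquad\text{for }i\in(m/2,m]^3,\ i_1\ne J_\ell,$$
and $\zeta_i^\ell=0$ otherwise. These fields live on disjoint cubes.

By Hilbert's inequality $\sum_J|\sum_{p\ne J}y_p/(J-p)|^2\le\pi^2\sum_py_p^2$, the covariance operator $\Sigma_\ell$ of $\zeta^\ell$ has norm at most
$$\frac{\pi^2\sup|u_\ell'|^2}{\ell^2\log^2m}\le\ell^{-2}.$$
Let $\xi$ be an independent centred Gaussian field with covariance $\mathrm{Id}-\sum_\ell\Sigma_\ell$. Then $\varepsilon=\xi+\sum_\ell\zeta^\ell$ is uncorrelated with unit variance.

We check Assumption 1. Every sum of $\zeta^\ell$ over a box $I_r$ has modulus at most $m_\ell^{3/2}/\ell$. Only the fields with $m_\ell<2\min_jn_j$ meet $I_n$. Since $m_\ell$ grows at least geometrically, their total contribution to $Z_n$ tends to zero uniformly. The covariances of the contribution of $\xi$ converge to those of $B$, because each $\Sigma_\ell$ has finite support and their norms tend to zero. Tightness of this contribution follows from Anderson's inequality, by comparison with i.i.d. standard normal variables.

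Now take $n=(m_\ell,m_\ell,m_\ell)$ and $g(i)=\mathbf 1\{i_1<J_\ell\}\,w_\ell(i_2/m_\ell)$. Letting $\Omega_1,\Omega_3\to0$ shows that $g$ lies in the closure of $\mathcal K_n$. The field $\zeta^\ell$ contributes to $W_n(g)$ a term of modulus at least
$$\frac{\ell\log(m_\ell/4)}{2\log m_\ell}\ge\frac\ell4.$$
The rest of the noise is independent of $J_\ell$, and its contribution has second moment at most one. ∎

**Proof of Lemma 3.2.** Changing $s$ by at most $1/n_1$ changes $k_\theta$ by at most $n_1^{-1/2}$ in $L^2$. By asymptotic equicontinuity, the largest value monitored by $\mathcal A_n$ differs by $o_P(1)$ from the supremum of $|\mathcal F_n^\circ|$ over the index set defining $X$. Now apply (d) and the continuous mapping theorem. ∎

**Proof of Theorem 3.3.** The alternative adds $\sqrt{N\tau_1\tau_2\tau_3}\int k_{n,\theta}\Delta_n$ to the process, where $\Delta_n(i)=\Delta(i_1\tau_1,i_2\tau_2,i_3\tau_3)$. By dominated convergence, $\Delta_n$ converges in $L^2$ to $v\mapsto\Delta(\bar\tau_1v_1,\bar\tau_2v_2,\bar\tau_3v_3)$. Lemma A.6 and the Cauchy–Schwarz inequality show that the added term converges uniformly in $\theta$. ∎

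**Proof of Theorem 4.1.** By (A.1) and Lemma A.6, multiplication by the time indicators gives a family with entropy at most $H(u/2)+c\log(e/u)$. Lemma A.5 now proves (i).

For (ii) we construct noise that has exponential tails at many separate frequencies.

*Step 1: The kernels.* Define integers $d_k\ge0$ by $d_1=0$ and $d_1+\dots+d_k=\lfloor H(2^{2-k})\rfloor$ for $k\ge2$. Since $H$ is not integrable, $\sum_k2^{-k}d_k=\infty$. Split $\mathbb N$ into consecutive finite groups $\Gamma_\ell$ with $\sum_{k\in\Gamma_\ell}2^{-k}d_k\ge\ell$.

Take disjoint index sets $B_k$ of size $2^{d_k-1}$, with $B_k=\emptyset$ if $d_k=0$. To the indices $b\in B_k$, $k\in\Gamma_\ell$, assign distinct frequencies $\lambda_b$ in $(1+2^{-\ell},1+2^{1-\ell})$. Choose a large even integer $m_\ell$ such that the bands $[\lambda_b-1/m_\ell,\lambda_b+1/m_\ell]$ are disjoint and lie in this interval.

For $k\in\Gamma_\ell$, let $\mathcal E_k=\{v\mapsto\pm\cos(\lambda_bm_\ell v_2):b\in B_k\}$, or $\mathcal E_k=\{0\}$ if $d_k=0$. The kernels are all sums $\sum_k2^{-k}\phi_k$ with $\phi_k\in\mathcal E_k$, sampled at the points $(i_j/n_j)_j$. They are equicontinuous, so they form a kernel family. Fixing $\phi_1,\dots,\phi_k$ leaves a class of width at most $2^{1-k}$, and there are $2^{d_1+\dots+d_k}$ ways to do so. Hence the entropy is at most $H$.

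*Step 2: The noise.* Fix a Schwartz function $\chi\ge0$ on $\mathbb R^3$ such that $\chi\ge1$ on $[-1,1]^3$ and its Fourier transform is supported in $[-1,1]^3$. For an index $b$ belonging to the group $\Gamma_\ell$, write $m=m_\ell$ and put
$$\psi_{b,j}(i)=m^{-3/2}\chi\big((i-j)/m\big)\cos\big(\lambda_b(i_2-j_2)\big),\qquad i,j\in\mathbb Z^3.$$
Let $P_b$ be the projection of $\ell^2(\mathbb Z^3)$ onto the frequencies whose second coordinate has modulus in the band of $b$. These projections are mutually orthogonal, and $P_b\psi_{b,j}=\psi_{b,j}$ by Poisson summation.

From i.i.d. standard exponential variables $\xi^b_j$, form
$$z_j^b=\Big(\xi^b_j-\max_{0<|l-j|_\infty\le m}\xi^b_l\Big)_+ .$$
Let $\tilde z^b$ be a copy of $z^b$, and let $\gamma$ be an i.i.d. standard normal field. All these fields are taken to be independent. Define the stationary fields
$$\zeta^b=\sum_j(z_j^b-\tilde z_j^b)\psi_{b,j},\qquad \varepsilon=\gamma+\sum_b\zeta^b.$$
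At each site the sum over $j$ converges in $L^2$. The sum over $b$ is justified in the next step.

*Step 3: The assumptions.* First restrict both sums to finitely many terms. Let $h$ be $a$-Lipschitz; by mollification we may assume that it is smooth. Its gradient $y$ satisfies $|y|^2\le\sum_ia_i^2$, where $|\cdot|$ is the $\ell^2$ norm.

Call $j$ active if $z^b_j>0$. Active sites are more than $m$ apart in the maximum norm. Outside a null set of ties, each $z_j^b$ is locally either zero or a difference of two exponential variables. Each exponential variable occurs in at most eight of these differences. The squared gradient of $h(\varepsilon)$ with respect to $\xi^b$ is therefore at most
$$16\sum_{j\text{ active}}\langle y,\psi_{b,j}\rangle^2\le c\,|P_by|^2.$$
The inequality follows from Schur's test, because $|\langle\psi_{b,j},\psi_{b,j'}\rangle|\le c(1+|j-j'|_\infty/m)^{-4}$. The same bound holds for the variables underlying $\tilde z^b$.

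Products of standard exponential and standard normal laws satisfy the Poincaré inequality $\operatorname{Var}F\le4\,\mathbb E|\nabla F|^2$; see Bobkov and Ledoux (1997). Summing over $b$ gives (3.1) for the finite sums, with a fixed constant.

For linear $h$, the same argument gives $\operatorname{Var}\langle y,\zeta^b\rangle\le c|P_by|^2$. Hence the sum over $b$ converges in $L^2$ at each site, and Assumption 2 passes to the limit.

If $y$ is the indicator of a box in $I_n$, then $\sum_b|P_by|^2=O(n_1n_3)=o(N)$, because all bands lie in $[1,2]$. Thus only $\gamma$ contributes to the finite-dimensional limits of $Z_n$. Statement (a) holds with $\sigma=1$, and Theorem 3.1 gives Assumption 1.

*Step 4: The lower bound.* Take $n=(m,m,m)$ with $m=m_\ell$. For $b$ belonging to $\Gamma_\ell$, define $U_b$ and the coefficients $\alpha_j$ by
$$U_b=m^{-3/2}\sum_{i\in I_n}\cos(\lambda_bi_2)\zeta_i^b=\sum_j\alpha_j(z_j^b-\tilde z_j^b).$$
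For $j\in I_n$, the product formula for cosines and summation by parts give
$$|\alpha_j|\ge\tfrac12|\cos(\lambda_bj_2)|-c/m.$$
Since $1\le\lambda_b\le2$, one of any two consecutive values of $j_2$ satisfies $|\cos(\lambda_bj_2)|\ge\sin(1/2)$. As $m$ is large, $|\alpha_j|\ge1/5$ for at least half of the sites $j\in I_n$.

The events $\{z_j^b>0\}$, $j\in I_n$, are disjoint, and each has probability $(2m+1)^{-3}$. By lack of memory, given such an event, $z_j^b$ is standard exponential and independent of all other terms of $U_b$. If $|\alpha_j|\ge1/5$, the condition $|U_b|\le t$ confines $z_j^b$ to an interval of length at most $10t$. Therefore
$$P(|U_b|>t)\ge e^{-10t}/54,\qquad t\ge0.$$
The variables $U_b$ are independent. Taking $t=d_k\log(2)/10$, we obtain $\mathbb E\max_{b\in B_k}|U_b|\ge c\,d_k$ whenever $d_k\ge1$.

For each such $k\in\Gamma_\ell$, let $b(k)$ be the first index that attains this maximum, and choose $\phi_k(v)=\operatorname{sign}(U_{b(k)})\cos(\lambda_{b(k)}mv_2)$. Choose the other $\phi_k$ deterministically. Reversing the sign of $\gamma$, or of a field $\zeta^{b'}$ with $b'\ne b$, preserves the joint law, the event $\{b(k)=b\}$ and the variable $U_b$. All cross terms thus have mean zero, and
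$$\mathbb EM(\mathcal G_n)\ge c\sum_{k\in\Gamma_\ell}2^{-k}d_k\ge c\,\ell.$$
Since $\operatorname{Var}M(\mathcal G_n)\le\kappa^2$, the supremum tends to infinity in probability. ∎

**Proof of Theorem 4.2.** Constants may now depend on $\kappa$, but not on $n$. For $D\in\mathcal C$ let $\mathcal W(D)=\{w_{n,C}:C\in\mathcal C,\ C\subset D\}$, and put $\mathcal W=\mathcal W([0,1]^2)$.

*Step 1: A fixed multiplier.* Fix an array $g$ with entries in $[-2,2]$, and let
$$A=\sup\{\Phi(g\mathcal W(D))/|D|^{1/2}:\ D\in\mathcal C,\ |D|>0\}.$$
This number is finite, because $\Phi(g\mathcal W(D))\le2\sqrt N\,|D|\,\mathbb E|\varepsilon_0|$. By Jensen's inequality, $g\mathcal W(D)$ has width at most $2|D|^{1/2}$.

Every planar convex body $D$ lies in a rectangle of area at most $2|D|$. Apply Lemma A.7 to this rectangle by an affine change of variables. Within each family,
$$w_{n,C}=w_{n,P}+\sum_jw_{n,C\cap D_j}\qquad(C\subset D).$$
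By subadditivity, the corresponding subclass of $g\mathcal W(D)$ has
$$\Phi\le A\sum_j|D_j\cap D|^{1/2}\le cAk^{-1/2}|D|^{1/2}.$$
Inequality (A.2) now gives $A\le cAk^{-1/2}+ck\log k$. Choosing a fixed $k$ with $ck^{-1/2}\le1/2$, we conclude that $A\le c$, uniformly in $n$ and $g$.

Apply Lemma A.7 once more, now to the unit square and with arbitrary $k$. It splits $\mathcal W$ into at most $2^{ck\log k}$ classes $\mathcal W'$, not depending on $g$, with
$$d(\mathcal W')\le c/k,\qquad\Phi(g\mathcal W')\le ck^{-1/2}.\tag{A.6}$$
Suppose in addition that $\|g\|\le u\le1$. Then $g\mathcal W$ has width at most $u$. Using (A.2) with $k=\lceil2u^{-1/2}\rceil$, we obtain
$$\Phi(g\mathcal W)\le ck^{-1/2}+cuk\log k\le cu^{1/4}.\tag{A.7}$$

*Step 2: Varying the multiplier.* For $u\le1$, let $\psi(u)$ be the supremum of $\Phi((\mathcal H-g_0)\mathcal W)$ over all $\mathcal H\subset\mathcal K_n$ of width at most $u$ and all $g_0\in\mathcal H$. The class $(\mathcal H-g_0)\mathcal W$ has width at most $u$.

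By Lemma A.6, we can split $\mathcal H$ into at most $(e/u)^c$ classes $\mathcal H_b$ of width at most $u/2$. For $g_b\in\mathcal H_b$,
$$(\mathcal H_b-g_0)\mathcal W\subset(\mathcal H_b-g_b)\mathcal W+(g_b-g_0)\mathcal W.$$
Hence (A.2) and (A.7) give
$$\psi(u)\le\psi(u/2)+cu^{1/4}+cu\log(e/u).$$
For fixed $n$ we have $\psi(u)\to0$ as $u\to0$. Iteration yields $\psi(u)\le cu^{1/4}$.

*Step 3: Conclusion.* Cover $\mathcal K_n\mathcal W$ by the products $\mathcal H\mathcal W'$, where $d(\mathcal H)\le u$ and $\mathcal W'$ is as in (A.6). The number of products needed is bounded independently of $n$. For $g_0\in\mathcal H$,
$$\Phi(\mathcal H\mathcal W')\le\psi(u)+\Phi(g_0\mathcal W')\le cu^{1/4}+ck^{-1/2}.$$
This proves (E2). By (A.1), (A.6) and Lemma A.6, the entropy of $\mathcal K_n\mathcal W$ is at most $cu^{-1}\log(e/u)$, which proves (E1).

Finally, the pixel averaging operators are contractions of $L^2$ that converge strongly to the identity. The indicators of the sets in $\mathcal C$ are totally bounded by Lemma A.7, so $\sup_C\|w_{n,C}-\mathbf 1_C\|\to0$. The products therefore form a kernel family, and Lemma A.5 completes the proof. ∎
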